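# A Sharp Threshold for Recovering the Latent Dimension of a Random Partial Order with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable priors for partial orders give each of $n$ actors $K$ Gaussian attributes with common correlation $\rho$, and order the actors by dominance in every attribute. Recent work estimates $K$ and finds it confounded with $\rho$. We ask how large a value of $K$ can be read from the partial order when $\rho$ is unknown. The threshold is $K=n^{2\alpha\rho}$, where $\alpha$ is the discount parameter of the Poisson–Dirichlet process generating ties, and $\alpha=1$ if there are no ties. Polynomially below the threshold, one estimator recovers $K$ exactly. Polynomially above it, $K$ cannot be located to within $\sqrt K$, even if $\rho$ is known. Recovery can therefore succeed when $K$ far exceeds the dimension of the partial order, and even the number of actors. Under a geometric prior with mean proportional to $n$, the posterior mass on the true $K$ tends to one if $\alpha\rho>1/2$ and to zero if $\alpha\rho<1/2$.

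*Keywords:* Partial Order, Latent Dimension, Identifiability, Poisson–Dirichlet Process, Phase Transition

## 1. Introduction

Partial orders serve as parameters in models for rank data in which some pairs of actors are incomparable. A common prior goes back to Winkler (1985). Each actor has $K$ latent attributes, and one actor is above another if it is larger in all of them. Nicholls and Muir Watt (2011) control the depth of the order by giving the attributes a correlation $\rho$. The choice $K=\lfloor n/2\rfloor$ is enough to represent any partial order on $n\ge4$ actors (Hiraguchi, 1951).

Jiang and Nicholls (2024) add ties to this prior and treat $K$ as unknown. They report that $K$ and $\rho$ are weakly identified, because an increase in $K$ can be offset by moving $\rho$ towards one. Li et al. (2026) also estimate $K$, in a hierarchical model. Neither paper gives conditions under which $K$ can be learned. The consistency result of Jiang and Nicholls (2024) concerns the partial order itself, for fixed $n$.

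For fixed $K$ and large $n$ there is a classical answer. The order contains the standard example of Dushnik and Miller (1941), so its dimension is $K$. This argument fails when $K$ grows quickly with $n$, as it does under the priors above. Brightwell (1993) surveys random partial orders, and Erdős et al. (1991) and Gao and Kumar (2025) study their dimension in models built from independent edges.

The closest statistical work concerns graphs. Bubeck et al. (2016, Theorems 5 and 6) consider a spherical random geometric graph with edge density $1/2$. Dimensions $d$ and $d+1$ can be distinguished when $d\ll n$ and, by a result of Eldan, cannot when $d\gg n$. Brennan et al. (2020) and Göbel et al. (2026) give thresholds for detecting latent structure in related graphs. We know of no corresponding threshold for partial orders.

We make three contributions. First, we find the threshold exponent for recovering $K$, with $\rho$ unknown and ties unobserved. The estimation error jumps from zero to more than $\sqrt K$ across this threshold. Second, we show that recovery continues well past the point where the dimension of the order stops tracking $K$. Third, we find the limiting posterior mass on the true $K$ under the geometric priors in current use.

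Section 2 sets out the model. Section 3 gives the estimator and the threshold, and Section 4 treats the posterior and list data. Proofs are in the appendices.

### 1.1 Motivation

The following heuristic explains the exponent. Write each attribute as the *level* of the actor plus standard normal noise. Levels have variance $\rho/(1-\rho)$. An actor beats another in all $K$ columns roughly when their levels differ by $2\sqrt{\log K}$. To a first approximation, then, the order depends only on $(1-\rho)\rho^{-1}\log K$. This is the confounding seen by Jiang and Nicholls (2024).

The exceptions to this rule carry more information. Consider actors with levels just beyond $\pm\sqrt{\log K}$. In any given column, a few of the high actors fall below zero and a few of the low actors rise above it. These form two groups with no relation between them, where relations would be expected. An actor joins one of the groups with probability about $K^{-1/(2\rho)}$, and there are about $n^\alpha$ clusters of tied actors. Every column therefore leaves a visible mark when $K\ll n^{2\alpha\rho}$.

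Our estimator counts these marks. The main difficulty is to show that chance cannot produce even one extra mark.

### 1.2 Partial orders

We write $a\succ b$ if $a$ is above $b$. The *dimension* $\dim(h)$ of a partial order $h$ is the least number of total orders with intersection $h$. An *antichain* is a set with no relations. Two actors are *twins* if they have the same actors above them and the same actors below them.

## 2. The Prior Model

**Definition 1** (Latent variable model with ties; Jiang and Nicholls, 2024). Partition the actors by a Poisson–Dirichlet process with fixed discount $\alpha\in(0,1)$ and fixed strength greater than $-\alpha$. Give each cluster an independent Gaussian vector in $\mathbb R^K$ with mean zero, unit variances and common correlation $\rho\in(0,1)$. Actors in one cluster are tied. One actor is above another if its vector is larger in every coordinate.

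We write $H^*$ for this order with ties, and $H$ for the partial order on $[n]$ in which tied actors are left unordered. The observation models for lists depend only on $H$. We use $\alpha=1$ to denote the model without ties.

Number the clusters in order of appearance, and let $C(m)$ be the number of clusters among the first $m$ actors. Dividing the vectors by $\sqrt{1-\rho}$ leaves the order unchanged and gives entries

$$X_{ak}=u_a+e_{ak},\qquad u_a\sim N(0,\tau^2),\quad e_{ak}\sim N(0,1),\quad \tau^2=\frac{\rho}{1-\rho},$$

with all the $u_a$ and $e_{ak}$ independent. We call $u_a$ the *level* of cluster $a$. Note that $1+\tau^{-2}=1/\rho$.

## 3. Estimating the Latent Dimension

### 3.1 The estimator

Put $\ell=\log n$, $d=\lceil\ell\rceil$ and $t=\lceil\ell^4\rceil$.

**Definition 2** (Crossed families).

1. A *block* is a pair $(A,B)$ of disjoint sets of $2t$ actors each, such that $A\cup B$ contains no twins and no member of $A$ is above a member of $B$.
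2. A set $A$ is *nearly above* a set $B$ if, after deleting at most $d$ members from each, every remaining member of $A$ is above every remaining member of $B$.
3. Blocks $(A_0,B_0),\dots,(A_r,B_r)$ form a *crossed family* if $A_i$ is nearly above $B_j$ whenever $i\ne j$.

A crossed family is an enlarged standard example in which a few errors are allowed. Different blocks may share actors, so $r$ can exceed $n$.

**Definition 3** (The estimator). Let $m_1$ be the least integer such that $H$ has a relation among the first $m_1$ actors, with $m_1=n$ if there is none. Put $m=\min\{n,\ m_1\lceil e^{\ell^{1/3}}\rceil\}$.

- If $\dim(H)\le e^{\sqrt\ell}$, set $\hat K=\dim(H)$.
- Otherwise, let $\hat K$ be the largest $r$ for which there is a crossed family $(A_i,B_i)_{i=0}^r$ with $A_0\cup B_0\subseteq[m]$. Set $\hat K=0$ if there is none.

Block $0$ is left out of the count because the levels act like an additional column. It is restricted to early actors to exclude actors with one very extreme attribute. The estimator does not use $\rho$, $\alpha$ or the ties.

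### 3.2 The threshold

**Proposition 1** (Exact recovery). *Fix $0<\epsilon\le1$. As $n\to\infty$, $\Pr(\hat K=K)\to1$ uniformly over*

$$2\le K\le n^{2\alpha\rho-\epsilon},\qquad \rho\le1-(\log n)^{-2}.$$

Proof: see Appendix B.

This range includes sequences with $\rho\to1$ and $(1-\rho)\log K$ constant, along which the two parameters offset each other.

**Proposition 2** (No recovery). *Fix $0<\epsilon\le1$. The total variation distance between the laws of $H^*$ under $(K,\rho)$ and $(K',\rho)$ tends to zero uniformly over*

$$0<\rho<1,\qquad K\ge n^{2\alpha\rho+\epsilon},\qquad K\le K'\le K+K^{1/2+\epsilon/24}.$$

*This remains true if the levels are also observed.*

Proof: see Appendix C.

Take $K'$ at the top of this range. Under at least one of the two models, any estimator then errs by more than $\sqrt K$ with probability at least $1/2-o(1)$.

### 3.3 Latent dimension and order dimension

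**Proposition 3.** *Fix $\rho\in(0,1)$ and $\epsilon>0$. If $K\ge n^{2\alpha\rho/(1+\rho)+\epsilon}$, then $\dim(H)/K\to0$ in probability.*

Proof: see Appendix D.

For exponents strictly between $2\alpha\rho/(1+\rho)$ and $2\alpha\rho$, the order can be represented with $o(K)$ columns, yet it determines $K$. For example, take no ties, $\rho=0.9$ and $K=\lfloor n^{3/2}\rfloor$. Then $K$ is recovered exactly from an order of dimension at most $n/2$.

## 4. Bayesian Inference

### 4.1 Asymptotic posterior distribution of $K$

**Proposition 4.** *Let $K$ be geometric on $\{1,2,\dots\}$, with mean asymptotic to a positive multiple of $n$. Let $\rho$ be independent of $K$, with a fixed continuous distribution on $(0,1)$. Draw $H$ from the model, and let $\pi(K\mid H)$ be the posterior mass on the value of $K$ that generated it. Then*

$$\pi(K\mid H)-\mathbb 1\{2\alpha\rho>1\}\to0\quad\text{in probability}.$$

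Proof: see Appendix E.

Without ties, and with $\rho\sim\mathrm{Beta}(1,1/6)$, the limiting probability of learning $K$ is $2^{-1/6}\approx0.89$. With $\alpha=0.6$ and $\rho\sim\mathrm{Beta}(1,1/4)$, one of the settings of Jiang and Nicholls (2024), it is $6^{-1/4}\approx0.64$. With any $\alpha\le1/2$ it is zero.

### 4.2 List data

Lists are generated from the order. Proposition 2 therefore applies to any number of lists, under any observation model that depends on $(K,\rho)$ only through $H^*$.

For recovery, suppose each pair of actors is observed in $N_0$ lists of length two, with $N_0/\ell\to\infty$. Take the noise-free model, or Mallows or queue-jumping noise at a fixed level short of pure noise. An unordered pair appears each way with probability $1/2$, and an ordered pair has a fixed bias towards the correct order.

Declare $a\succ b$ when $a$ comes first in a fraction exceeding $1/2+(\ell/N_0)^{1/4}$ of the lists. By Hoeffding's inequality this recovers all of $H$ with probability tending to one. Propositions 1 and 4 then hold for these data, with the same proofs.

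## 5. Conclusion and Future Work

The confounding between $K$ and $\rho$ can be resolved when there are many more than $K^{1/(2\rho)}$ clusters of actors. With many fewer, additional lists cannot reveal $K$. The posterior for $K$ should also be kept distinct from the posterior for the dimension of the order.

The results have limits. They are asymptotic, assume the model is correct, and locate the threshold only up to factors $n^{\pm\epsilon}$. They do not cover $\alpha=0$, or recovery when $1-\rho<(\log n)^{-2}$. The estimator is an exhaustive search, and we make no claim of efficiency. A polynomial-time estimator, and the exact error rate above the threshold, are left for future work.

## Appendix A. Levels and relations

"Whp" means with probability tending to one, uniformly over the parameters under consideration. Inequalities are asserted for large $n$.

The ratio $C(j)/j^\alpha$ converges almost surely to a positive finite limit (Pitman, 2006, Theorem 3.8). Hence the event

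$$\kappa^{-1}j^\alpha\le C(j)\le\kappa j^\alpha\quad\text{for all }j\ge1\tag{A.1}$$

has probability tending to one as $\kappa\to\infty$. The partition is independent of the other variables. It therefore suffices to fix $\kappa$ and condition on a partition satisfying (A.1).

We call clusters *points* and identify each actor with its point. Tied actors are twins, so a block consists of $4t$ distinct points. We extend $X$ to infinitely many rows, so that the first point with a given property always exists. Otherwise, points range over the $C(n)\le n$ rows used by $H$. "By symmetry" refers to the map $X\mapsto-X$.

Put $L=\sqrt{\log K}$. For a constant $\xi\in(0,1)$, put

$$g=2(1-\xi)L.$$

The standard normal density and tail satisfy $\phi(z+1)\le\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$.

**Lemma 1.** *If $K\ge e^{\sqrt\ell}$, then whp every relation $a\succ b$ has $u_a-u_b\ge g$.*

*Proof.* Condition on levels with $u_a-u_b<g$. Independently for each $k$, we have $X_{ak}<X_{bk}$ with probability at least $\bar\Phi(g/\sqrt2)=K^{-(1-\xi)^2-o(1)}$. So $\Pr(a\succ b)\le\exp(-K^\xi)$, and $n^2\exp(-K^\xi)\to0$. ∎

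**Lemma 2.** *Suppose $K\ge e^{\sqrt\ell}$ and $\rho$ is bounded away from zero. Then whp:*

*(a) $H$ has no relation among the first $K^{(1-\xi)^2/(2\tau^2)}/\ell$ points;*

*(b) two of the first $K^{1/(2\tau^2)+\xi}$ rows of $X$ are ordered.*

*Proof.* (a) By Lemma 1, a relation needs a point with $|u_a|\ge(1-\xi)L$. Each point has this property with probability at most $K^{-(1-\xi)^2/(2\tau^2)}$.

(b) Choose a constant $\zeta>0$ with $((1+\zeta)^2-1)/(2\tau^2)\le\xi/2$. Then

$$\Pr(u_a\ge(1+\zeta)L)\ge K^{-1/(2\tau^2)-\xi/2-o(1)}.$$

So whp the stated rows include one with level at least $(1+\zeta)L$ and one with level at most $-(1+\zeta)L$. The first rows of these two kinds fail to be ordered with probability at most $K^{1-(1+\zeta)^2}\to0$. ∎

## Appendix B. Proof of Proposition 1

The hypotheses give

$$\tau^{-2}\le2/\epsilon,\qquad\tau\le\ell,\qquad K\le n^2,\qquad K^{1/(2\rho)}\le n^{\alpha-\epsilon/2}.\tag{B.1}$$

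Suppose $v\ge0$ and $v^2\le2\rho(\alpha-\epsilon/4)\ell$. Call a point $a$

- *$k$-low* if $u_a\in[v,v+1]$ and $X_{ak}\in[-1,0]$;
- *$k$-high* if $u_a\in[-v-1,-v]$ and $X_{ak}\in[0,1]$.

Each property has probability at least

$$\tau^{-1}\phi\Big(\frac{v+1}{\tau}\Big)\phi(v+2)\ \ge\ e^{-v^2/(2\rho)}n^{-o(1)}\ \ge\ \frac{n^{\epsilon/5}}{C(n)}.\tag{B.2}$$

By a Chernoff bound, whp there are at least $3t$ points of each kind for every $k$.

### B.1 Small values of $K$

We always have $\dim(H)\le K$. Take the $K\ge2$ column orders, arranging tied actors one way in the first column and the opposite way in the others.

For a lower bound, take $v^2=2\rho(\alpha-\epsilon/4)\ell$, so that $v^2\ge\log K+\epsilon\ell/2$. Put $r=\min\{K,\lfloor e^{\sqrt\ell}\rfloor+1\}$. For $k\le r$, let $a_k$ be the first $k$-low point and $b_k$ the first $k$-high point. Then $a_k\not\succ b_k$. For $j\ne k$, treating columns $j$ and $k$ separately,

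$$\Pr(a_j\not\succ b_k)\le K\bar\Phi(\sqrt2v)+2\bar\Phi(v-1)\le n^{-\epsilon/5}.$$

So whp $a_j\succ b_k$ for all $j\ne k$.

Any family of total orders with intersection $H$ contains, for each $k$, one that puts $b_k$ above $a_k$. No total order does this for two indices $j,k$, as it would contain the cycle $b_k>a_k>b_j>a_j>b_k$. Thus $\dim(H)\ge r$ whp.

This proves the proposition for $K\le e^{\sqrt\ell}$. From now on $K>e^{\sqrt\ell}$, and whp the second case of Definition 3 applies. Fix

$$\xi=\epsilon/100,\qquad\delta=\epsilon/20,\qquad\lambda=\ell^2,\qquad\mu=\frac1{2\tau^2}+2\xi.$$

### B.2 The early points

By (A.1), multiplying a number of actors by $F=\lceil e^{\ell^{1/3}}\rceil=K^{o(1)}$ multiplies the number of points by a factor in $[\kappa^{-2}F^\alpha,\kappa^2F^\alpha]$. Lemma 2 then gives, whp,

$$K^{(1-\xi)^2/(2\tau^2)}e^{\ell^{1/4}}\le C(m)\le K^\mu.\tag{B.3}$$

The truncations at $n$ in Definition 3 have no effect here, since $K^\mu\le K^{1/(2\rho)}<C(n)$ by (B.1).

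**Lemma 3.** *Whp the following holds among the first $K^\mu$ points. For every point $b$ and column $k$, at most $d$ points $a$ satisfy both $u_a-u_b\ge g$ and $X_{ak}<X_{bk}$.*

*Proof.* Put $x_a=u_a/L$ and $y_{ak}=e_{ak}/L$. For $z\ge0$,

$$\Pr(x_a^2/\tau^2>z)\le\Pr(x_a^2/\tau^2+y_{ak}^2>z)=K^{-z/2}.$$

Union bounds give the following whp, among the first $K^\mu$ points.

1. Every point has $x_a^2/\tau^2\le2\mu+\xi$.
2. Every entry has $x_a^2/\tau^2+y_{ak}^2\le2\mu+2+\xi$.
3. In each column, at most $d$ points have $x_a^2/\tau^2+y_{ak}^2>2\mu+\xi$.

The failure probabilities are at most $K^{-\xi/2}$, $K^{-\xi/2}$ and $K^{1-\xi d/2}$.

Suppose the conclusion fails for $b$ and $k$. By 3, one of the points $a$ in question has $x_a^2/\tau^2+y_{ak}^2\le2\mu+\xi$. Applying 1 and 2 to $b$, and adding,

$$\frac{x_a^2+x_b^2}{\tau^2}+y_{ak}^2+(y_{bk}^2-2)_+\le\frac2{\tau^2}+10\xi.$$

Now $x_a-x_b\ge2(1-\xi)$, so the first term is at least $(2-4\xi)/\tau^2$. Also $y_{bk}-y_{ak}\ge2(1-\xi)$, so either $y_{bk}\ge3/2$ or $y_{ak}\le-1/2+2\xi$. In both cases the other two terms sum to at least $1/5$. Hence $1/5\le10\xi+8\xi/\epsilon\le0.18$, a contradiction. ∎

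### B.3 The estimator does not overcount

For distinct points with $a\not\succ b$, the *colour* of $(a,b)$ is the least $k$ with $X_{ak}<X_{bk}$. Let $A$ be a set of $t$ points and let $b\notin A$. Consider the pairs $(a,b)$ with $a\in A$.

- A colour is *frequent at $b$* if more than $t/\lambda$ of these pairs have it.
- The point $b$ is *scattered* over $A$ if at least $t/4$ of these pairs have a colour that is not frequent at $b$.
- The point $b$ is *covered* by $A$ if $a\succ b$ for all but at most $d$ members of $A$.

**Lemma 4.** *Let $q=\lceil t/8\rceil$. Whp there is no set $A$ of $t$ points with $2q$ further distinct points $b_1,b_1',\dots,b_q,b_q'$ such that, for each $i$, $u_{b_i}\le u_{b_i'}$, $b_i$ is scattered over $A$, and $b_i'$ is covered by $A$.*

*Proof.* We use the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). For a product probability measure $P$ on $\mathbb R^K$ and a Borel set $E'$,

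$$P(E')\,P\{y:d_T(y,E')\ge z\}\le e^{-z^2/4},\qquad d_T(y,E')=\sup_{\beta\ge0,\ \|\beta\|_2\le1}\ \inf_{y'\in E'}\sum_{k:\,y_k\ne y_k'}\beta_k.$$

Fix the points. Condition on all levels and on the rows of $A$. Let $E$ and $E'$ be the sets of rows that would be scattered and covered, respectively.

Take $y\in E$. Let $\beta_k$ be the number of pairs of colour $k$ if $k$ is not frequent, and zero otherwise. Then $\sum_k\beta_k\ge t/4$ and $\|\beta\|_2^2\le t^2/\lambda$.

If $y'\in E'$ and $y_k'=y_k$, then no member of $A$ counted by $\beta_k$ is above $y'$. Hence $\sum_{k:\,y_k=y_k'}\beta_k\le d$, and

$$d_T(y,E')\ge\frac{t/4-d}{t/\sqrt\lambda}\ge\frac{\sqrt\lambda}8.$$

Write $P_u=N(u,1)^{\otimes K}$. The set $E'$ is decreasing, so for $u\le u'$,

$$P_u(E)P_{u'}(E')\le P_u(E)P_u(E')\le e^{-\lambda/256}.$$

The $2q$ rows are conditionally independent. A union bound gives probability at most

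$$n^{t+2q}e^{-q\lambda/256}\le\exp\{q(10\ell-\ell^2/256)\}\to0.\qquad∎$$

Assume (B.3), the conclusions of Lemmas 1, 3 and 4, and the symmetric versions of these conclusions. The rest of this subsection is deterministic.

Let $(A_i,B_i)_{i=0}^r$ be a crossed family with $A_0\cup B_0\subseteq[m]$. Let $A_i^+$ be the $t$ members of $A_i$ with the highest levels, and $B_i^-$ the $t$ members of $B_i$ with the lowest levels. Put

$$\underline u_i=\min_{a\in A_i^+}u_a,\qquad\overline u_i=\max_{b\in B_i^-}u_b.$$

**Claim 1.** *If $i\ne j$ and $\overline u_i\le\overline u_j$, then fewer than $q$ members of $B_i^-$ are scattered over $A_i^+$. Moreover, all but at most $d$ members of $A_i$ have level at least $\overline u_i+g$.*

*Proof.* At least $t$ members of $B_j$ have level at least $\overline u_i$. Make the deletions that show $A_i$ is nearly above $B_j$. At least $t-d$ of these members survive. Each survivor is below every undeleted member of $A_i$, so Lemma 1 gives the second assertion.

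No survivor lies in $B_i$, and at most $d$ lie in $A_i$. This leaves at least $t-2d\ge q$ points outside $A_i\cup B_i$ that are covered by $A_i^+$ and have level at least $\overline u_i$. Lemma 4 gives the first assertion. ∎

**Claim 2.** *For every $j\ge1$, we have $\overline u_j<\overline u_0$ and $\underline u_j>\underline u_0$.*

*Proof.* Suppose $\overline u_0\le\overline u_j$. By Claim 1, some $b\in B_0^-$ is not scattered over $A_0^+$. All $t$ pairs $(a,b)$ with $a\in A_0^+$ have a colour, so some colour $k$ is frequent at $b$.

By Claim 1 again, more than $t/\lambda-d>d$ members of $A_0$ satisfy both $X_{ak}<X_{bk}$ and $u_a-u_b\ge g$. This contradicts Lemma 3 and (B.3). The other inequality follows by symmetry. ∎

Say that block $i$ *owns* column $k$ at threshold $z$ if more than $d$ members of $A_i$ have $X_{ak}\le z$ and more than $d$ members of $B_i$ have $X_{bk}>z$.

**Claim 3.** *Every block $i\ge1$ owns a column.*

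*Proof.* Apply Claim 1 with $j=0$, as Claim 2 allows. Of the $t^2$ pairs $(a,b)\in A_i^+\times B_i^-$, at most $t^2/8+t^2/4$ have a colour that is not frequent at $b$. By symmetry, the same bound holds at $a$, with frequency measured over $B_i^-$. So at least $t^2/4$ pairs have a colour frequent at both ends.

Let $A^{(k)}\subseteq A_i^+$ and $B^{(k)}\subseteq B_i^-$ be the sets of points at which $k$ is frequent. A point has at most $\lambda$ frequent colours. Thus

$$\frac{t^2}4\le\sum_k|A^{(k)}|\,|B^{(k)}|\le\lambda t\,\max_k|B^{(k)}|.$$

Some $k$ therefore has $|B^{(k)}|\ge t/(4\lambda)>d$. In column $k$, every member of $B^{(k)}$ exceeds more than $t/\lambda>d$ members of $A_i^+$. Take $z$ to be the $(d+1)$th smallest entry of $A_i^+$ in that column. ∎

Suppose two blocks $i\ne j$ own the same column, at thresholds $z_i\le z_j$. Then there are more than $d$ members of $A_i$, and more than $d$ members of $B_j$, with no relation $a\succ b$ between them. This is impossible, since $A_i$ is nearly above $B_j$.

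Blocks $1,\dots,r$ thus own distinct columns, and $\hat K\le K$ whp.

### B.4 The estimator does not undercount

Take $v=(1+2\delta)L$ and $w=(1-\delta)L$. By (B.1),

$$\frac{v^2}{2\rho}\le(1+\epsilon/4)(\alpha-\epsilon/2)\ell\le(\alpha-\epsilon/4)\ell,$$

so (B.2) applies.

*Candidate blocks.* For $k\ge1$, let $P_k$ be the first $3t$ points that are $k$-low, and $Q_k$ the first $3t$ that are $k$-high. Whp all of them are among the first $C(n)$ points.

Let $P_0$ and $Q_0$ be the first $3t$ points with levels in $[w-1,w]$ and $[-w,-w+1]$, respectively. Each interval has probability at least

$$\tau^{-1}\phi(w/\tau)\ge K^{-(1-\delta)^2/(2\tau^2)}/(3\ell).$$

We have $\delta>\xi$ and $e^{\ell^{1/4}}/\ell\gg t$. A Chernoff bound and (B.3) therefore put $P_0\cup Q_0$ among the first $C(m)$ points whp.

No member of $P_k$ is above a member of $Q_k$. For $k\ge1$, column $k$ prevents this. For $k=0$, it holds whp by Lemma 1, since $2w<g$.

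*Crossing.* Fix $j\ne k$ in $\{0,\dots,K\}$. Condition on all levels. If $j\ge1$, also condition on column $j$ of the points with level in $[v,v+1]$. If $k\ge1$, condition on column $k$ of the points with level in $[-v-1,-v]$.

This determines $P_j$ and $Q_k$ and leaves the rows independent. For $a\in P_j$ and $b\in Q_k$, the conditional probability of $a\not\succ b$ is at most

$$p:=K\bar\Phi\Big(\frac{v+w-1}{\sqrt2}\Big)+2\bar\Phi(w-2)\le K^{-\delta/2}.$$

The probability that there are $d$ disjoint pairs with $a\not\succ b$ is at most $(9t^2p)^d\le K^{-\delta d/4}$. Since $d\to\infty$, whp this happens for no $j\ne k$. Deleting a maximal collection of disjoint pairs of this kind shows that $P_j$ is nearly above $Q_k$.

*Removing twins.* Call a point $a$ *good* if

$$\Lambda_a:=\sum_{c=1}^K\bar\Phi(X_{ac}+v)\le1/2.$$

Given the variables that select $P_k$, its members have independent rows and $E\Lambda_a\le p$. By Markov's inequality, the probability that $d$ of them are not good is at most $(6tp)^d$. So whp every $P_k$ contains a set $A_k$ of $2t$ good points. Choose $B_k\subseteq Q_k$ symmetrically.

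Two further statements hold whp.

1. *For all distinct $a,a'$ with $u_a\ge0$ and $u_{a'}\le v+1$, some column $c$ has $X_{ac}>1$ and $X_{a'c}<0$.* Given the levels, each column qualifies with probability at least $\bar\Phi(1)\bar\Phi(v+1)\ge K^{-0.7}$. The failure probability is at most $n^2\exp(-K^{0.3})$.

2. *For every good $a$ and every column $c$ with $X_{ac}>1$, some $c$-high point is below $a$.* Given the row of $a$, a $c$-high point is below $a$ with probability at least $1-\Lambda_a\ge1/2$. By (B.2), the failure probability is at most $nK\exp(-n^{\epsilon/5}/3)$.

Take $a\in A_k$ and any other $a'\in A_k\cup B_k$. The two statements give a point below $a$ that is not below $a'$. So $a$ and $a'$ are not twins. By symmetry, $B_k$ contains no twins either.

Represent each point by its first actor. Then $(A_k,B_k)_{k=0}^K$ is a crossed family with $A_0\cup B_0\subseteq[m]$. Hence $\hat K\ge K$ whp, which completes the proof. ∎

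## Appendix C. Proof of Proposition 2

Take $\xi=\epsilon/12$, and use $g=2(1-\xi)\sqrt{\log K}$ under both models. Call column $k$ *active* if $X_{ak}<X_{bk}$ for some pair of points with $u_a-u_b\ge g$.

Adding columns only removes relations, so the conclusion of Lemma 1 holds whp under both models. On that event, $a\succ b$ exactly when $u_a-u_b\ge g$ and $X_{ak}>X_{bk}$ in every active column. It is therefore enough to compare the joint laws of the levels and the sequence of active columns, with their column labels removed.

Given the levels, the columns are independent and identically distributed. Each is active with some probability $f=f(u)$. Given also their number, the active columns have the same law under both models. The required distance is thus at most

$$E\,d_{\rm TV}\big(\mathrm{Bin}(K,f),\mathrm{Bin}(K',f)\big)+o(1).$$

The hypothesis gives $n^{2\alpha\rho}\le K^{1-\epsilon/3}$. A union bound over pairs then gives

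$$Ef\le C(n)^2\,\bar\Phi\Big(\frac g{\sqrt2\,\tau}\Big)\bar\Phi\Big(\frac g{\sqrt2}\Big)\le\kappa^2n^{2\alpha}K^{-(1-\xi)^2/\rho}\le\kappa^2K^{-\epsilon/6}.$$

Let $Y\sim\mathrm{Bin}(j,f)$ with $f\le1/2$. By unimodality and the usual bound on binomial probabilities,

$$d_{\rm TV}\big(\mathrm{Bin}(j,f),\mathrm{Bin}(j+1,f)\big)=f\max_i\Pr(Y=i)\le c_0\sqrt{f/j}$$

for an absolute constant $c_0$. Summing over $K\le j<K'$ and using Jensen's inequality, the distance is at most

$$\Pr(f>1/2)+c_0K^{\epsilon/24}\sqrt{Ef}+o(1)\to0.\qquad∎$$

## Appendix D. Proof of Proposition 3

If $A$ is an antichain in a finite partial order $P$, then $\dim(P)\le\max\{2,|P\setminus A|\}$ (Trotter, 1975; also due to Kimble). As in Appendix B.1, replacing points by clusters of unordered actors preserves this bound.

By Lemma 1, whp the points with $|u_a|<g/2$ form an antichain. The expected number of other points is at most $\kappa n^\alpha K^{-(1-\xi)^2/(2\tau^2)}$.

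Since $(1+\rho)/(2\rho)=1+1/(2\tau^2)$, the hypothesis gives $n^\alpha\le K^{1+1/(2\tau^2)-\gamma}$ for some constant $\gamma>0$. The expectation is therefore at most $\kappa K^{1-\gamma+\xi/\tau^2}$. Take $\xi<\gamma\tau^2$ and apply Markov's inequality. ∎

## Appendix E. Proof of Proposition 4

Let $(K^\dagger,\rho^\dagger)$ be a draw from the posterior given $H$. Then $(K^\dagger,\rho^\dagger,H)$ has the same law as $(K,\rho,H)$. Put $G=\{2\alpha\rho>1\}$ and $G^\dagger=\{2\alpha\rho^\dagger>1\}$. It suffices to show that

$$\Pr(G,\ K^\dagger\ne K)\to0\qquad\text{and}\qquad\Pr(G^c,\ K^\dagger=K)\to0.$$

Whp $n/\ell\le K\le n\ell$, and almost surely $2\alpha\rho\ne1$. Limits for fixed $\rho$ can be integrated by dominated convergence.

*The first limit.* Proposition 1 gives $\Pr(G,\hat K\ne K)\to0$. By Lemma 2 with $\xi$ arbitrarily small, and by (A.1),

$$\frac{\log m_1}{\ell}\to\min\Big\{1,\frac{1-\rho}{2\alpha\rho}\Big\}\quad\text{in probability}.$$

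The event $\hat G=\{\log m_1/\ell<1-1/(2\alpha)\}$ is determined by $H$, and this limit shows that $\Pr(G\triangle\hat G)\to0$. Splitting according to whether $G^\dagger$ occurs,

$$\Pr(G,\ K^\dagger\ne K)\le2\Pr(G,\ \hat K\ne K)+2\Pr(G\triangle\hat G)\to0.$$

*The second limit.* Fix $\rho$ with $2\alpha\rho<1$, and fix an integer $J$. Write $\Pr_k$ for probability given $K=k$ and this $\rho$, and write $\pi_K$ for the prior on $K$.

The draw $K^\dagger$ is a randomised function of $H$. By Proposition 2, its laws under $\Pr_k$ and $\Pr_{k+j}$ differ by $o(1)$ in total variation, uniformly over $k\ge n/\ell$ and $0\le j<J$. Since $\pi_K$ is decreasing,

$$\begin{aligned}\Pr(K^\dagger=K\mid\rho)&\le o(1)+\sum_{k\ge n/\ell}\pi_K(k+j)\Pr\nolimits_{k+j}(K^\dagger=k+j)\\&\le o(1)+\sum_k\pi_K(k)\Pr\nolimits_k(K^\dagger=k+j).\end{aligned}$$

Averaging over $0\le j<J$ bounds this by $1/J+o(1)$. Since $J$ is arbitrary, the limit is zero. ∎
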